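# ANARCHIC HYPERGRADIENT ESTIMATION: THE OPTIMAL ACCURACY FOR EVERY PROFILE OF CLIENT DEPTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The central computation in federated bilevel optimization (FBO) is an inverse-Hessian-vector product. The anarchic algorithm AFBO lets client $i$ choose its own number $N_i$ of noisy Hessian-vector products for this task, but its analysis sees only $\max_i N_i$. We ask what the whole profile $N_1\ge\dots\ge N_m$ is worth. For clients that sample a common Hessian, we determine the logarithm of the minimax error up to universal constants, for every profile and over all randomized protocols. Apart from explicit cutoffs at both ends of the profile, the law is
$$\log^2\frac1\epsilon\ \asymp\ \frac{\mu}{\sigma}\sum_i\frac{\sqrt{N_i\log i}}{i},$$
where $\mu$ is the strong convexity constant and $\sigma$ is the Hessian noise level. Because this is a sum, a mixed population can beat any fixed power of the error of its best equal-depth subgroup. The optimal estimator uses imaginary step sizes at the clients and analytic continuation at the server. The same tools give the optimal number of communication rounds for many equal-depth clients, including every logarithm.

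## 1 INTRODUCTION

Federated learning trains one model on many devices whose computing power can differ by orders of magnitude. Anarchic federated learning (Yang et al., 2022) responds by letting each device decide when to work and how much.

Bilevel optimization minimizes a loss that depends on the solution of a second problem. Its gradient, the hypergradient, contains the inverse of the lower-level Hessian. This inverse is usually applied through a truncated Neumann series, at the cost of one sampled Hessian-vector product per term.

The paper *Anarchic Federated Bilevel Optimization* (AFBO) combines the two subjects. In its estimator APHE, client $i$ runs a Neumann recursion to its own depth $N_i$ without communicating, and the server averages the results. The bias bound given there depends only on the largest depth.

This leaves a basic question open: given the depths that the clients offer, how accurately can the hypergradient be estimated? A natural guess is that the server should pick a threshold, ignore the clients below it, and treat the others alike. We show that this guess is wrong.

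**Our contributions.** We work under AFBO's bounded-variance assumption on sampled Hessians, with a mean common to all clients. Let $\kappa$ be the condition number and $\nu=\sigma^2/\mu^2$.

- We determine the minimax error exponent for every depth profile (Theorem 1). The lower bound allows adaptive queries, shared randomness, unlimited messages and a nonlinear server. The upper bound uses a new Anarchic Continuation Estimator (ACE).
- We show that mixing depths can multiply the exponent of the best threshold rule by $\Theta(\sqrt{\log\log m})$, and never by more (Corollary 2).
- For many clients of equal depth $N$, we show that the optimal number of rounds has order $1+\big(\sqrt\kappa/N+(\nu/(N\log^3m))^{1/4}\big)\log(1/\epsilon)$. The result also covers asynchronous schedules (Theorem 2). For one round, it divides the known noise term $\nu\log(1/\epsilon)$ in the depth by $(\log m/\log(1/\epsilon))^3$.

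Section 2 discusses earlier work. Sections 3 and 4 present ACE and the theorems, Section 5 gives an example, and Section 6 concludes. The appendix contains the proofs.

## 2 RELATED WORK

### 2.1 FEDERATED LEARNING

Woodworth et al. (2018) described parallel methods by a graph of oracle calls, as we do. Woodworth et al. (2021) determined the complexity of intermittent communication up to a factor $\log^2m$, which they conjectured to be removable. Their noise has uniformly bounded variance, so our results do not decide that conjecture. Novoselov et al. (2026) and Dvinskikh et al. (2026) prove lower bounds for interpolating and query-dependent noise.

Statistical preconditioning (Zhang & Xiao, 2015) solves quadratic problems in about $(\nu/N)^{1/4}\log(1/\epsilon)$ rounds from $N$ stored samples per client. Arjevani & Shamir (2015) proved a matching bound when the local Hessians are arbitrary matrices within distance $\sigma/\sqrt N$ of each other. With fresh independent samples, Theorem 2 gains a factor $(\log m)^{3/4}$ over this rate.

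### 2.2 BILEVEL OPTIMIZATION

Stochastic Neumann estimators appear in Agarwal et al. (2017) and Ghadimi & Wang (2018). Bohne et al. (2026) study an antithetic version. The inverse can also be applied by stochastic optimization with state-dependent noise. The accelerated method of Ilandarideva et al. (2023) then needs $\mathcal O((\sqrt\kappa+\nu)\log(1/\epsilon))$ samples plus a statistical term. Averaging independent runs reduces the variance but leaves the bias unchanged (Jain et al., 2018).

Our proofs borrow several ideas:

- Accepting exponentially large variance to reduce bias is familiar from support size estimation (Wu & Yang, 2019). Polyanskiy et al. (2017) analyze such tradeoffs by duality and complex analysis.
- Our server weights are a case of Carleman's formula (Goluzin & Krylov, 1933). Our dual test function is in the spirit of Ingham (1934).
- Poisson product estimators appear in Beskos et al. (2006), and Cauchy mixtures of unitary flows in An et al. (2023).
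- Chewi et al. (2023) use random rotations to reduce noiseless matrix-vector algorithms to Krylov methods.

### 2.3 FEDERATED BILEVEL OPTIMIZATION

FedNest (Tarzanagh et al., 2022) and FedMBO (Huang et al., 2023) communicate after each Hessian-vector product. AFBO removes this communication and allows unequal depths. We know of no earlier minimax result for unequal depths.

## 3 ANARCHIC HYPERGRADIENT ESTIMATION

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

Let $\Phi(x)=f(x,y^*(x))$, where $y^*(x)=\arg\min_yg(x,y)$. Then
$$\nabla\Phi=\nabla_xf-\nabla^2_{xy}g\;A^{-1}b,\qquad A=\nabla^2_{yy}g,\quad b=\nabla_yf .$$
We fix the current point and study the estimation of $A^{-1}b$ for a known unit vector $b$. A *query* $w$ returns $\hat Aw$, where $\hat A$ is a fresh sample of $A$. Client $i$ makes at most $N_i$ queries, and we call $N_i$ its *depth*. The spectrum of $A$ lies in $[\mu,L]$, and $\sigma$ is the noise level.

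An estimate of $A^{-1}b$ gives an estimate of $\nabla\Phi$. Conversely, for $g=\frac12y^\top Ay-\mu x^\top y$ and $f=b^\top y$ we have $\nabla\Phi=\mu A^{-1}b$. Our lower bounds are therefore lower bounds for hypergradients.

### 3.2 ALGORITHM DESIGN OF ACE

First, ACE groups queries into Chebyshev blocks. Let $T_n$ be the Chebyshev polynomial, $X=(LI-A)/(L-\mu)$, and $x_0=L/(L-\mu)=\cosh\theta_0$. Put
$$A'=\frac12\Big(I-\frac{T_n(X)}{T_n(x_0)}\Big),\qquad b'=A'A^{-1}b,\qquad \mu'=\frac12\Big(1-\frac1{\cosh n\theta_0}\Big).\tag{1}$$
Then $A'$ has spectrum in $[\mu',1]$, and $A'^{-1}b'=A^{-1}b$. Both $A'w$ and $b'$ have unbiased estimates that cost $n$ queries (Lemma 1). ACE takes $n=\lfloor(L/\sigma)^{2/3}\rfloor$.

Second, each client runs a Neumann recursion with an imaginary step size. This estimates $e^{-\mathrm itA'}b'$ at one random time $t$. A few deep clients give rough information at large $|t|$, while many shallow clients give precise information at small $|t|$.

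Third, the server continues these values analytically to real times and uses $A'^{-1}=\int_0^\infty e^{-sA'}ds$. The logarithm of the continuation error is a Poisson integral of the logarithms of the errors at imaginary times. This is why the contributions of different depths add.

### 3.3 PROCEDURE OF ACE

---
**Algorithm 1** ACE, client $i$

1. Set $M_i=N_i/(20n)$. If $M_i<1$, stay idle.
2. Draw $s_i$ exponential with rate $\mu'$, then $t_i$ centered Cauchy with scale $s_i$. Independently draw $\ell_i\sim\mathrm{Poisson}(M_i)$.
3. If $\ell_i>9M_i$, set $Z_i=0$. Otherwise start from an estimate $Z_i$ of $b'$ and repeat $\ell_i$ times
$$Z_i\leftarrow Z_i-\frac{\mathrm it_i}{M_i}\widehat{A'Z_i},$$
using one fresh block for the real part and one for the imaginary part.
4. Send $(N_i,s_i,t_i,Z_i)$.

---
**Algorithm 2** ACE, server

1. Take a target $\Lambda\ge1$, disjoint groups of clients $\mathcal G_0,\mathcal G_1,\dots$, and levels $u_0<u_1<\cdots$.
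2. Set $\bar M_k=\min_{i\in\mathcal G_k}M_i$ and $\tau_k=\sqrt{u_k\bar M_k/(8e^5)}$. Let $k(t)$ be the largest $k$ with $\tau_k>|t|$, if there is one.
3. For $\operatorname{Re}z>0$ and by boundary values on the imaginary axis, define
$$O(z)=\exp\Big(\sum_k\frac{u_k}{4\pi}\arctan\frac{\tau_k}z\Big),\qquad \omega(s,t)=\mathbf 1\{\mu's\le\Lambda\}\,e^{\mathrm i\mu't}\,\frac{O(\mathrm it)}{O(s)} .$$
4. Return
$$\hat v=\frac1{\mu'}\operatorname{Re}\sum_k\frac1{|\mathcal G_k|}\sum_{i\in\mathcal G_k}\mathbf 1\{k(t_i)=k\}\,\omega(s_i,t_i)Z_i .$$

---

Client $i$ uses at most $n+18nM_i\le N_i$ queries. It needs no knowledge of the other clients or of the target accuracy. The server chooses its parameters from the reported depths, as described in Appendix A.6.

## 4 ACCURACY ANALYSIS OF ACE

### 4.1 DEFINITIONS AND ASSUMPTIONS

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such factors.

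**Definition 1** *A schedule is a finite partially ordered set of jobs, each with a depth. In a protocol, each query may depend on $b$, a shared random seed, the earlier answers in its job, and all answers in preceding jobs. The output $\hat v$ may depend on all of these data. A profile $N_1\ge\dots\ge N_m\ge1$ is the schedule of $m$ incomparable jobs. We set $N_{m+1}=0$.*

**Definition 2** *The error of a protocol is the supremum of $\mu(\mathbb E\|\hat v-A^{-1}b\|^2)^{1/2}$ over all dimensions and all instances satisfying Assumptions 1 and 2. Its infimum over protocols is $\epsilon^*\le1$.*

**Assumption 1** *The matrix $A$ is symmetric, $\mu I\preceq A\preceq LI$, and $\|b\|=1$.*

**Assumption 2** *The samples are symmetric and i.i.d., with $\mathbb E\hat A=A$ and $\mathbb E\|\hat A-A\|^2\le\sigma^2$ in spectral norm.*

**Assumption 3** *The parameters $\mu,L,\sigma$ are known. The ratios $\kappa=L/\mu$ and $\nu=\sigma^2/\mu^2$ satisfy $\kappa\ge4$ and $\sqrt\kappa\le\nu\le\kappa^2$.*

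As in AFBO, individual samples need not be positive definite. Unlike AFBO, we require a common mean. Without it, averaging local inverses has a bias that depth cannot remove. Assumption 3 says that $\sigma\le L$ and that noise is the dominant term in $\sqrt\kappa+\nu$.

### 4.2 MAIN RESULTS

**Theorem 1** *Under Assumptions 1 to 3, every profile satisfies $\log(e/\epsilon^*)\asymp\mathcal E$, where*
$$\mathcal E=\log\Big(e+\frac{N_1}\nu\Big)+\min_{1\le J\le J'\le m}\Bigg\{\log J+\Bigg(\sum_{J<i\le J'}\frac1i\sqrt{\frac{N_i\log i}{\nu}}\Bigg)^{1/2}+\frac{N_{J'+1}}{\sqrt\kappa}\Bigg\}.\tag{2}$$

**Remark:** The two cuts divide the clients into three parts. The $J$ deepest are limited by their total number of samples. Those after $J'$ are limited by polynomial degree, as they would be without noise. The middle clients are limited by noise accumulating along the recursion, and their contributions add under the square root.

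We next allow communication. The *height* of a schedule is the largest number of jobs in a chain. A schedule *contains $R$ rounds of width $m$* if it has $R$ sets of $m$ jobs, each set preceding the next.

**Theorem 2** *Under Assumptions 1 to 3, let $\epsilon\le c$ and $m\ge(\kappa/\epsilon)^C$, and let every job have depth $N$. Put*
$$\mathcal R=\log\frac1\epsilon\cdot\max\Big\{\frac{\sqrt\kappa}N,\ \Big(\frac{\nu}{N\log^3m}\Big)^{1/4}\Big\}.$$
*(a) Every schedule containing $\lceil C\mathcal R\rceil$ rounds of width $m$ has $\epsilon^*\le\epsilon$.*

*(b) Every schedule with at most $m^2$ jobs and height less than $c\mathcal R$ has $\epsilon^*>\epsilon$.*

**Remark:** Suppose $m$ clients run jobs back to back, each job lasting between $\tau$ and $2\tau$. By time $T$ the schedule has height at most $T/\tau$ and contains $\lfloor T/(4\tau)\rfloor$ rounds. The optimal time is thus of order $\tau(1+\mathcal R)$, however the jobs are staggered.

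Taking a single round in Theorem 2 gives the following.

**Corollary 1** *For $\epsilon\le c$ and $m\ge(\kappa/\epsilon)^C$, the least common depth at which $m$ non-communicating clients have $\epsilon^*\le\epsilon$ is of order*
$$\sqrt\kappa\,\log\frac1\epsilon+\nu\,\frac{\log^4(1/\epsilon)}{\log^3m}.$$

Equal-depth results do not determine the general case. For a profile, let $\epsilon_{\rm eq}$ be the smallest value of $\epsilon^*$ among the profiles consisting of $j$ copies of $N_j$, for $j\le m$. This is the error of the best threshold rule.

**Corollary 2** *For $m\ge16$, every profile satisfies $\log(e/\epsilon^*)\le C\sqrt{\log\log m}\,\log(e/\epsilon_{\rm eq})$. For all large $m$, the profiles of Section 5 attain this bound up to a constant.*

### 4.3 SKETCH OF PROOF

Two lemmas give the upper bounds on the error.

**Lemma 1** *For integers $n,B\ge1$, let $\Theta=2\exp\big(5n(\sigma^2/(L^2B))^{1/3}\big)$. With $nB$ queries, a client can compute unbiased estimates of $T_n(X)w$ and $A'w$ with second moments at most $\Theta\|w\|^2$. At the same cost, it can compute an unbiased estimate of $b'$ with second moment at most $\Theta(\mu'/\mu)^2$. Moreover, $\|b'\|\le\mu'/\mu$.*

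**Lemma 2** *ACE has error at most $Ce^{-\Lambda}$ if*
$$u_0\ge16\Lambda,\quad u_{k+1}\ge2u_k,\quad|\mathcal G_k|\ge e^{u_k}/2,\quad\bar M_k\ge u_k,\quad\mu'\sum_ku_k\tau_k\ge16\Lambda^2.$$

For the lower bounds, write $l\prec j$ if query $j$ may use answer $l$. Split the queries into parts with no relations between different parts. Let $c_{ik}$ count the chains of $k$ queries in part $i$, and put $\chi_i(x)=\sum_{k\ge1}c_{ik}x^k$. For a profile, the parts are the clients and $\chi_i(x)=(1+x)^{N_i}-1$.

The next lemma turns any protocol into polynomials with controlled growth in the complex plane.

**Lemma 3** *For every $\delta>\epsilon^*$, there are polynomials $P_i$ with $\deg P_i\le\deg\chi_i$ and functions $V_i\ge0$ such that, for all $a\in[\mu,L]$ and $z\in\mathbb C$,*
$$\Big|\sum_iP_i(a)-\frac1a\Big|^2+\sum_iV_i(a)\le\frac{\delta^2}{\mu^2},\qquad|P_i(z)-P_i(a)|^2\le V_i(a)\,\chi_i\Big(\frac{|z-a|^2}{\sigma^2}\Big).$$

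One analytic test function then handles all depths at once.

**Lemma 4** *Let $P=P_{\rm head}+\sum_{k\ge1}P^{[k]}+P_{\rm tail}$ be a finite sum of polynomials with $\deg P_{\rm tail}\le D$ and $\deg P^{[k]}\le\bar N_k$. Let $u_k\ge k$. Suppose that, for all $a\in[\mu,L]$ and $z\in\mathbb C$,*
$$\Big|P(a)-\frac1a\Big|\le\frac\delta\mu,\qquad|P_{\rm head}'(a)|\le\frac{H\delta}{\mu^2},\qquad|P^{[k]}(z)-P^{[k]}(a)|^2\le\frac{\delta^2}{\mu^2}e^{u_k+\bar N_k|z-a|^2/\sigma^2}.$$
*Then, with $\Sigma=\sum_ku_k^{3/2}\sqrt{\bar N_k/\nu}$,*
$$\log(1/\delta)\le C\big(1+\log(1+H)+\sqrt\Sigma+D/\sqrt\kappa\big).$$

## 5 AN EXAMPLE OF COOPERATION

Let $m$ be large, $\kappa=\log^3(em)$, $\nu=\kappa^2$ and $1\le\lambda\le\sqrt{\log m}$. Take
$$N_i=\big\lceil\lambda^4\nu/\log^3(ei)\big\rceil .$$
For $j$ copies of $N_j$, the cuts $J=1$ and $J'=j$ give $\mathcal E\le C\lambda$. Hence $\epsilon_{\rm eq}\ge e^{-C\lambda}$.

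For the whole profile, consider any pair of cuts in (2).

- If $J'<m$, the last term is at least $\lambda\sqrt\kappa$.
- If $\log J\ge(\log m)^{2/3}$, the term $\log J$ is at least $\lambda(\log m)^{1/6}$.
- Otherwise the sum is at least $c\lambda^2\sum_{J<i\le m}1/(i\log i)\ge c\lambda^2\log\log m$.

Thus $\mathcal E\ge c\lambda\sqrt{\log\log m}$, and
$$\epsilon^*\le e^{-c\lambda\sqrt{\log\log m}}\le\epsilon_{\rm eq}^{\,c\sqrt{\log\log m}} .$$
For $\lambda=1$, the whole population has vanishing error, while every threshold rule has error bounded away from zero.

## 6 CONCLUSION

We determined what an arbitrary profile of Neumann depths is worth and found that different depths reinforce one another. We also obtained the round complexity for many equal-depth clients with no logarithmic gap. These are statements about optimal rates: the constants are not optimized, and we report no experiments. The lower bounds use high dimension and one product per sample. A matching law for unequal depths over several rounds remains open.

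## A PROOFS OF THEOREMS AND LEMMAS

### A.1 STANDARD FACTS

**Fact 1** (Sion, 1958). If $F(P,\rho)$ is continuous, convex in $P$ on a convex set, and concave in $\rho$ on a compact convex set, then $\inf_P\max_\rho F=\max_\rho\inf_PF$.

**Fact 2** (Haar invariance). Suppose a Haar orthogonal matrix $U$ and its transpose are evaluated on finitely many adaptively chosen vectors, which reveals $U$ on a subspace $\mathcal K$. Conditionally, $U$ is a uniformly random isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

**Fact 3** (Poisson formula). If $F$ is bounded and analytic on $\operatorname{Re}z>0$ and $s>0$, then $F(s)=\mathbb EF(\mathrm it)$, where $t$ is centered Cauchy with scale $s$.

**Fact 4.** On $\operatorname{Re}z>0$, the function $\operatorname{Re}\arctan z$ lies in $(0,\pi/2)$ and is at least $\pi/4$ when $|z|\ge1$. Its boundary value at $\mathrm it$ is $\pi/2$ for $|t|>1$ and $0$ for $|t|<1$.

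We also use the integer ranges $\mathcal I(u)=\{i:e^{u/2}<i\le e^u\}$. Comparison with an integral gives
$$\sum_{i\in\mathcal I(u)}\frac{\sqrt{\log i}}i\asymp u^{3/2}\qquad(u\ge2).\tag{3}$$

### A.2 PROOF OF LEMMA 1

First let $X$ be any symmetric matrix with $\|X\|\le1$. Run
$$t_0=w,\qquad t_1=Xt_0+\xi_0,\qquad t_{j+1}=2(Xt_j+\xi_j)-t_{j-1},$$
where, given the past, $\xi_j$ has mean zero and second moment at most $\varsigma^2\|t_j\|^2$. With $U_j$ the Chebyshev polynomials of the second kind, induction gives
$$t_j=T_j(X)w+U_{j-1}(X)\xi_0+2\sum_{l=1}^{j-1}U_{j-1-l}(X)\xi_l.\tag{4}$$
Thus $\mathbb Et_j=T_j(X)w$. Since $\|U_{k-1}(X)\|\le k$ and the noise terms are uncorrelated,
$$\operatorname{Var}t_j\le4\varsigma^2\sum_{l<j}(j-l)^2\,\mathbb E\|t_l\|^2.$$
Let $\gamma=4\varsigma^{2/3}$. From $k^2e^{-\gamma k/2}\le4/\gamma^2$ we get $\sum_{k\ge1}k^2e^{-\gamma k}\le8/\gamma^3=1/(8\varsigma^2)$. Induction now gives
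$$\mathbb E\|t_j\|^2\le2e^{\gamma j}\|w\|^2,\qquad\operatorname{Var}t_j\le8\varsigma^2j^3e^{\gamma j}\|w\|^2.\tag{5}$$

For the matrix $X$ in (1), average $B$ queries in each step. Then $\varsigma^2=\sigma^2/((L-\mu)^2B)$, and $\kappa\ge4$ gives $2e^{\gamma n}\le\Theta$. This proves the claims for $T_n(X)w$ and $A'w$.

Applying (4) to the scalar $x_0$ with $\xi_l=(x-x_0)T_l(x)$ gives
$$\frac{T_n(x_0)-T_n(x)}{x_0-x}=U_{n-1}(x_0)+2\sum_{l=1}^{n-1}U_{n-1-l}(x_0)T_l(x).\tag{6}$$
The coefficients are positive because $x_0>1$. Since $A=(L-\mu)(x_0I-X)$, we get $A'A^{-1}=\sum_{l<n}\pi_lT_l(X)$ with $\pi_l\ge0$. Evaluating at $A=\mu$ gives $\sum_l\pi_l=\mu'/\mu$. This bounds $\|b'\|$. With $w=b$, the estimate $\sum_l\pi_lt_l$ has the stated properties by (5) and Minkowski's inequality. ∎

### A.3 PROOF OF LEMMA 2

ACE uses $B=1$, so Lemma 1 holds with $\Theta=2e^5$. Put $\bar b=\sqrt\Theta\,\mu'/\mu$.

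*One client.* Condition on $s_i$ and $t_i=t$, and ignore the truncation for now. Given $\ell_i$, the mean of $Z_i$ is $(I-\mathrm itA'/M_i)^{\ell_i}b'$. Its Poisson average is $e^{-\mathrm itA'}b'$.

Because $\langle Z,A'Z\rangle$ is real, each step multiplies the second moment by at most $1+\Theta t^2/M_i^2$. Hence $\mathbb E\|Z_i\|^2\le\bar b^2e^{\Theta t^2/M_i}$.

Truncation can only lower the second moment. It occurs with probability at most $e^{(e-1)M_i-9M_i}\le e^{-7M_i}$, so Cauchy–Schwarz bounds its effect on the mean. For $i\in\mathcal G_k$ and $|t|<\tau_k$, using $M_i\ge\bar M_k\ge u_k$, we obtain
$$\mathbb E\|Z_i\|^2\le\bar b^2e^{u_k/4},\qquad\|\mathbb EZ_i-e^{-\mathrm itA'}b'\|\le\bar be^{-2u_k}.\tag{7}$$

*The weights.* By Fact 4, $O$ is bounded and analytic, and
$$\log|O(\mathrm it)|=\frac18\sum_{k:\,\tau_k>|t|}u_k\le\frac{u_{k(t)}}4.$$
For $0<s\le\Lambda/\mu'$,
$$\log O(s)\ge\frac1{16}\sum_ku_k\min\Big(1,\frac{\tau_k}s\Big)\ge\frac1{16}\min\Big(u_0,\frac{\mu'}\Lambda\sum_ku_k\tau_k\Big)\ge\Lambda.$$
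So $|\omega|\le e^{-\Lambda+u_{k(t)}/4}$ where $k(t)$ is defined, and $|\omega|\le e^{-\Lambda}$ elsewhere.

*The error.* The function $F(z)=e^{-z(A'-\mu'I)}b'$ is bounded by $\bar b$ on the right half-plane. For $s$ exponential with rate $\mu'$, we have $\mathbb EF(s)=\mu'A^{-1}b$ and $\Pr(\mu's>\Lambda)=e^{-\Lambda}$. Fact 3 applied to $OF$ therefore gives
$$\big\|\mu'A^{-1}b-\mathbb E\big[\omega(s,t)e^{-\mathrm itA'}b'\big]\big\|\le\bar be^{-\Lambda}.$$
Dropping the times at which $k(t)$ is undefined costs at most $\bar be^{-\Lambda}$. By (7), so does replacing $e^{-\mathrm itA'}b'$ by the clients' conditional means. Thus $\mu'\hat v$ has bias at most $3\bar be^{-\Lambda}$. By independence, its variance is at most
$$\sum_k2e^{-u_k}\cdot e^{-2\Lambda+u_k/2}\cdot\bar b^2e^{u_k/4}\le C\bar b^2e^{-2\Lambda}.$$
Since $\mu\bar b/\mu'=\sqrt\Theta$, the lemma follows. ∎

### A.4 PROOF OF LEMMA 3

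For real polynomials with $\deg P_i\le\deg\chi_i$, define
$$V_i(a)=\sum_{k=1}^{\deg\chi_i}\frac{\sigma^{2k}}{c_{ik}}\Big(\frac{P_i^{(k)}(a)}{k!}\Big)^2,\qquad\mathcal F(P,a)=\Big(\sum_iP_i(a)-\frac1a\Big)^2+\sum_iV_i(a).$$
The second inequality of the lemma follows from Taylor's formula and Cauchy–Schwarz.

For the first, fix a protocol with error $\epsilon<\delta$. The function $\mathcal F$ is convex in $P$. By Fact 1, it suffices to show that every probability measure $\rho$ on $[\mu,L]$ admits $P$ with
$$\int\mathcal F(P,a)\,d\rho(a)\le\epsilon^2/\mu^2.\tag{8}$$
The functions $\mathcal F(P,\cdot)$ lie in a fixed finite-dimensional space. By Carathéodory's theorem, we may therefore assume that $\rho$ has finite support.

*Step 1: the instance.* Let $r$ be even and $\mathbb R^q=\bigoplus_{a\in\operatorname{supp}\rho}\mathbb R^r$. Write $w^a$ for the block of $w$ indexed by $a$. Choose $\|b^a\|^2=\rho(a)$ and
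$$A=\bigoplus_aaI_r,\qquad\hat A=A+\sigma\bigoplus_aW_a,$$
where the $W_a$ are independent Haar conjugates of $\operatorname{diag}(I_{r/2},-I_{r/2})$. Assumptions 1 and 2 hold.

Rotate the whole instance by an independent Haar matrix $U$, run the protocol, and pull all vectors back by $U^\top$. We may assume that all allowed queries are made, that they are unit vectors, and that $\|\hat v\|\le1/\mu$. List the queries $w_j$ and answers $y_j$ in an order compatible with $\prec$, and append $\hat v$ as a last vector. We let $r\to\infty$.

*Step 2: Gaussian representation.* Reveal $U$ only as the protocol needs it. By Fact 2, the component of $w_j$ orthogonal to $b$ and to all earlier queries and answers has a uniformly random direction, unless it vanishes. With auxiliary randomness, we can write it as a multiple of the projection of a vector $h_j\sim\mathcal N(0,I/q)$ that is independent of the past. Hence
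$$w_j\in\operatorname{span}(b,h_1,y_1,\dots,h_{j-1},y_{j-1},h_j),\tag{9}$$
and likewise for $\hat v$.

Next, condition on $U$, the seed, and all samples except the $j$-th. This fixes $w_j$. The vector $W_aw_j^a$ has norm $\|w_j^a\|$. Its component along $w_j^a$ tends to zero in probability, and the rest has a uniformly random direction. So we can construct independent $g_j^a\sim\mathcal N(0,I_r/r)$, independent of the conditioned variables, with
$$y_j^a=aw_j^a+\sigma\|w_j^a\|g_j^a+o_P(1).\tag{10}$$
Each $h_j$ and $g_j^a$ is independent of those constructed before it. Within each block, these vectors and $b^a$ are therefore asymptotically orthogonal. Also, $g_l^a$ is independent of $w_j$ unless $l\prec j$, because $w_j$ depends only on $U$, the seed and the samples preceding it.

*Step 3: the limit.* With probability tending to one, each vector in the list (9) has bounded norm and lies at distance at least $\frac12\min(1,\sigma)$ from the span of its predecessors. The coefficients in (9) are thus bounded in probability. Pass to a subsequence along which they converge jointly in law.

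Divide block $a$ by $\sqrt{\rho(a)}$. By (10) and the continuous mapping theorem, all inner products converge jointly in law to those of the system
$$w_j(a)=\alpha_je_0+\eta_j(a)+\sum_{l<j}\beta_{jl}y_l(a),\qquad y_j(a)=aw_j(a)+\sigma|w_j(a)|e_j,$$
$$v(a)=\alpha_*e_0+\eta_*(a)+\sum_l\gamma_ly_l(a).$$
Here $e_0,e_1,\dots$ are orthonormal and represent $b^a,g_1^a,\dots$. The vectors $\eta$ come from the $h_j$ and are orthogonal to every $e_l$. The random coefficients $\alpha,\beta,\gamma$ do not depend on $a$.

Almost surely, $\int|w_j|^2d\rho=1$, and $\langle w_j(a),e_l\rangle=0$ unless $l\prec j$. By bounded convergence, $\mathbb E\int|v(a)-e_0/a|^2d\rho\le\epsilon^2/\mu^2$. Fix a realization that satisfies the almost sure statements and for which this integral is at most $\epsilon^2/\mu^2$.

We claim that $\beta_{jl}=0$ unless $l\prec j$. Otherwise fix $j$ and take the largest offending $l$. Every $l'>l$ with $\beta_{jl'}\ne0$ satisfies $l'\prec j$. Hence $l\not\prec l'$, so $y_{l'}(a)\perp e_l$. The same orthogonality holds for $l'<l$. Therefore
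$$0=\langle w_j(a),e_l\rangle=\beta_{jl}\sigma|w_l(a)|\quad\text{for all }a\in\operatorname{supp}\rho,$$
which contradicts $\int|w_l|^2d\rho=1$.

*Step 4: counting chains.* The $e_0$-component of $v(a)$ is $P(a)$, where
$$P(z)=\alpha_*+z\gamma^\top(I-z\beta)^{-1}\alpha.$$
The matrix $\beta$ is block diagonal over the parts and supported on $\prec$. Hence $P=\sum_iP_i$ with $\deg P_i\le\deg\chi_i$, where we assign $\alpha_*$ to $P_1$.

Fix $a$, and set $G=(I-a\beta)^{-1}$, $p=G\alpha$, $E=\beta G$ and $Q=\gamma^\top G$. Then $E_{jl}=0$ unless $l\prec j$. The $e_0$-component of $w_j$ is $p_j$. For $l\ge1$, the $e_l$-components of $w_j$ and $v$ are $\sigma E_{jl}|w_l|$ and $\sigma Q_l|w_l|$. Thus
$$|w_j|^2\ge p_j^2+\sigma^2\sum_lE_{jl}^2|w_l|^2,\qquad\Big|v-\frac{e_0}a\Big|^2\ge\Big(P(a)-\frac1a\Big)^2+\sigma^2\sum_lQ_l^2|w_l|^2.$$
Substituting the first inequality repeatedly into the second gives
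$$\Big|v-\frac{e_0}a\Big|^2\ge\Big(P(a)-\frac1a\Big)^2+\sum_{k\ge1}\sigma^{2k}\sum_{l_1\prec\dots\prec l_k}\big(Q_{l_k}E_{l_kl_{k-1}}\cdots E_{l_2l_1}p_{l_1}\big)^2.$$
On the other hand,
$$z(I-z\beta)^{-1}-aG=\sum_{k\ge1}(z-a)^kGE^{k-1}G.$$
So $P_i^{(k)}(a)/k!$ is the sum of the same products over the $c_{ik}$ chains in part $i$. Cauchy–Schwarz gives $|v(a)-e_0/a|^2\ge\mathcal F(P,a)$, which proves (8). ∎

### A.5 PROOF OF LEMMA 4

If $\bar N_k<u_k$, then $\bar N_k^2/\kappa\le u_k^{3/2}\sqrt{\bar N_k/\nu}\le\Sigma$. Move all such terms into $P_{\rm tail}$. This raises $D/\sqrt\kappa$ by at most $\sqrt\Sigma$.

For the remaining terms, put $d_k=\sigma\sqrt{u_k/\bar N_k}\le L$. Then $\sum_ku_k^2\mu/d_k\le\Sigma$, and
$$|P^{[k]}(z)-P^{[k]}(a)|\le e^{u_k}\delta/\mu\qquad\text{whenever }a\in[\mu,L],\ |z-a|\le d_k.\tag{11}$$

*A conformal map.* The function $s=\sqrt{(\mu-z)/(L-z)}$ maps the complement of $[\mu,L]$ in the Riemann sphere onto the right half-plane. It sends $0$ to $s_0=\kappa^{-1/2}$ and $\infty$ to $1$. Its inverse is $z=L-(L-\mu)/(1-s^2)$. We claim that
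$$\operatorname{dist}(z,[\mu,L])=d\le L\quad\Longrightarrow\quad|s|\operatorname{Re}s\ge d/(4L).\tag{12}$$
This is clear if $\operatorname{Re}s>1/2$. Otherwise $|1-s^2|\ge3/4$. With $y=\operatorname{Im}s$, the point $a=L-(L-\mu)/(1+y^2)$ lies in $[\mu,L]$, and
$$d\le|z-a|\le\tfrac43L|s^2+y^2|\le\tfrac83L|s|\operatorname{Re}s.$$

*The test function.* Let $Y=\sqrt{\kappa\Sigma}$ and $\xi_k=Yd_k/(8Lu_k)$. Define
$$h(s)=Ys+\sum_k\frac{8u_k}\pi\arctan\frac s{\xi_k},\qquad\Gamma(z)=\Big(\frac{s_0}{s+s_0}\Big)^6\Big(\frac{1-s}{1+s}\Big)^{D+3}e^{-h(s)}.$$
Every term of $h$ has nonnegative real part. On the curve $\mathcal C_k=\{z:\operatorname{dist}(z,[\mu,L])=d_k\}$ we have $\operatorname{Re}h\ge2u_k$. This follows from Fact 4 if $|s|\ge\xi_k$, and from (12) and the term $Ys$ otherwise.

Since $\arctan x\le x$ for $x\ge0$, we have $h(s_0)\le(1+64/\pi)\sqrt\Sigma$. Hence
$$|\Gamma(0)|\ge c\exp\big(-3D/\sqrt\kappa-22\sqrt\Sigma\big).\tag{13}$$
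Using $|s+s_0|^2\ge|s|^2+s_0^2$ and $|(1-s)/(1+s)|\le|1-s^2|\le L/|L-z|$, we also get
$$\Big|\frac{s_0}{s+s_0}\Big|^2\Big|\frac{1-s}{1+s}\Big|\le\frac\mu{|\mu-z|+|L-z|/\kappa}\le\frac{3\mu}{\mu+|z|}.$$
The last step holds because the denominator is at least $\frac34\max(\mu,|z|)$. Therefore
$$|\Gamma(z)|\le27\Big(\frac\mu{\mu+|z|}\Big)^3e^{-\operatorname{Re}h}.\tag{14}$$

*Testing.* Let $\mathcal L(F)=\frac1{2\pi\mathrm i}\oint F\Gamma\,dz$, on a contour closely surrounding $[\mu,L]$. Since $\Gamma=\mathcal O(|z|^{-D-3})$ at infinity, $\mathcal L$ vanishes on polynomials of degree at most $D$, and $\mathcal L(1/z)=-\Gamma(0)$.

Shrinking the contour and using (14) gives $|\mathcal L(F)|\le C\int_\mu^L|F(a)|(\mu/a)^3da$. Consequently,
$$|\mathcal L(P-1/z)|\le C\delta,\qquad|\mathcal L(P_{\rm head})|=|\mathcal L(P_{\rm head}-P_{\rm head}(\mu))|\le CH\delta.$$

For $P^{[k]}$, move the contour to $\mathcal C_k$. Given $z\in\mathcal C_k$, walk from $\mu$ to the nearest point of the interval in steps of length at most $d_k$, and then to $z$. By (11),
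$$|P^{[k]}(z)-P^{[k]}(\mu)|\le(2+|z|/d_k)\,e^{u_k}\delta/\mu.$$
A convex curve has length at most $2\pi t$ inside a disc of radius $t$, so $\oint_{\mathcal C_k}\mu^2(\mu+|z|)^{-2}|dz|\le C\mu$. With (14), this yields
$$|\mathcal L(P^{[k]})|\le C\delta e^{-u_k}(1+\mu/d_k)\le C\delta e^{-k}(1+\Sigma).$$
Summing gives $|\Gamma(0)|\le C\delta(1+H+\Sigma)$. Comparison with (13) proves the lemma. ∎

### A.6 PROOF OF THEOREM 1

*No protocol does better.* Let $J,J'$ attain the minimum in (2). Apply Lemma 3 with the clients as parts. Put $u_k=2^{k+1}\log(eJ)$ for $k\ge0$, and group the polynomials as follows.

- $P_{\rm head}$ collects the clients $i\le e^{u_0}$. Letting $z\to a$ in Lemma 3 gives $|P_i'(a)|^2\le V_i(a)N_i/\sigma^2$. By Cauchy–Schwarz, we may take $H=\sqrt{e^{u_0}N_1/\nu}$.
- For $k\ge1$, $P^{[k]}$ collects the clients in $\mathcal I(u_k)\cap[1,J']$, when this set is nonempty. Let $\bar N_k$ be their largest depth. There are at most $e^{u_k}$ of them, so Cauchy–Schwarz gives the growth bound of Lemma 4.
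- $P_{\rm tail}$ collects the rest and has degree at most $N_{J'+1}$.

If class $k$ is nonempty, then $\mathcal I(u_{k-1})\subset(J,J']$, and all depths in $\mathcal I(u_{k-1})$ are at least $\bar N_k$. By (3), $\Sigma$ is at most $C$ times the sum in (2). Lemma 4 gives $\log(1/\delta)\le C\mathcal E$ for every $\delta>\epsilon^*$.

*ACE attains the bound.* Assumption 3 gives $1\le n\le\sqrt\kappa$ and $n^3\asymp\kappa^2/\nu$. Since $\theta_0\asymp\kappa^{-1/2}$, we have $\mu'\asymp n^2/\kappa$. For a group with smallest depth $\bar N_k$, it follows that
$$\mu'u_k\tau_k\asymp u_k^{3/2}\sqrt{\bar N_k/\nu},\qquad\mu'\bar M_k^2\asymp\bar N_k^2/\kappa.\tag{15}$$
Let $C_1$ be a large universal constant and $\Lambda=\mathcal E/(4C_1)$. As $\epsilon^*\le1$, it suffices to reach error $Ce^{-\Lambda}$ when $\Lambda\ge1$. Put $u_k=2^k\cdot16\Lambda$.

*Case 1: $\log(e+N_1/\nu)\ge C_1\Lambda$.* Client 1 simulates $\lceil e^{u_0}\rceil$ clients, each of depth at least $\nu e^{C_1\Lambda/2}$. By (15) and $\nu\ge n$, Lemma 2 applies to this single group.

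*Case 2: otherwise.* The minimum in (2) is then at least $3C_1\Lambda$. Let $J'$ be the number of clients with $N_i\ge C_1\Lambda\sqrt\kappa$, or $1$ if there are none. Let $J=\min(J',\lfloor e^{u_0}\rfloor)$. For these cuts, $\log J$ and $N_{J'+1}/\sqrt\kappa$ are at most $C_1\Lambda$. So the sum in (2) is at least $C_1^2\Lambda^2$, and in particular $J'>e^{u_0}$.

Take $\mathcal G_k=\mathcal I(u_k)$ for all $k\ge0$ with $e^{u_k}\le J'$. Each has at least $e^{u_k}/2$ members. Every $i\in(J,J']$ lies in $\mathcal I(u_{k+1})$ for one of these $k$, and has $N_i\le\bar N_k$. By (3) and (15),
$$\mu'\sum_ku_k\tau_k\ge cC_1^2\Lambda^2\ge16\Lambda^2.$$
If $\bar M_k\ge u_k$ for all $k$, Lemma 2 applies.

If $\bar M_k<u_k$ for some $k$, use that group alone with level $u=\bar M_k$. Then $u\ge C_1\Lambda/20\ge16\Lambda$, and $\mu'u\tau\asymp\mu'\bar M_k^2\ge cC_1^2\Lambda^2$ by (15). Lemma 2 applies again. ∎

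### A.7 PROOF OF THEOREM 2

Put $\mathcal X=\min\{N/\sqrt\kappa,(N\log^3m/\nu)^{1/4}\}$, so that $\mathcal R=\log(1/\epsilon)/\mathcal X$.

*(a)* Use Lemma 1 with $n=\max\{1,\lfloor\sqrt\kappa\mathcal X/10\rfloor\}\le N$ and $B=\lfloor N/n\rfloor$. If $n>1$, then
$$\frac{n^3\sigma^2}{L^2B}\le\frac{2n^4\nu}{\kappa^2N}\le2\cdot10^{-4}\log^3m.$$
So $\Theta\le2e^5\sqrt m$ in all cases. Let $R=\lceil\log(4/\epsilon)/(n\theta_0)\rceil$. Since $n\ge\max\{1,\sqrt\kappa\mathcal X/20\}$, we have $R\le\lceil C\mathcal R\rceil$ and $R\le C\sqrt\kappa\log(4/\epsilon)$.

Apply (6) to $T_R$ at the points $T_n(x_0)$ and $T_n(x)$. Since $T_R\circ T_n=T_{Rn}$,
$$\Big(I-\frac{T_{Rn}(X)}{T_{Rn}(x_0)}\Big)A^{-1}b=\sum_{j<R}\lambda_jT_j(T_n(X))\,b',\qquad\lambda_j\ge0.$$
Evaluating at $A=\mu$ gives $\sum_j\lambda_j\le1/\mu'$.

In the first round, average $m$ estimates of $b'$ to obtain $t_0$. In each later round, perform one step of the recursion of A.2 for the matrix $T_n(X)$, averaging $m$ estimates of the product. Then $\varsigma^2\le\Theta/m$. Return $\sum_j\lambda_jt_j$.

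The assumption on $m$ ensures $\Theta R^3\le m$. By (5), the error is at most
$$\frac1{\cosh(Rn\theta_0)}+C\sqrt{\frac{\Theta R^3}m}.$$
The first term is at most $\epsilon/2$ by the choice of $R$. So is the second, because $m\ge(\kappa/\epsilon)^C$.

*(b)* Let the height be $R$, and apply Lemma 3 with a single part. A chain of queries consists of a chain of at most $R$ jobs and a subset of the queries in each. Hence $\deg\chi\le RN$ and $\chi(x)\le m^{3R}(1+x)^{RN}$.

Apply Lemma 4 twice: once with $P=P_{\rm tail}$ and $D=RN$, and once with $P=P^{[1]}$, $u_1=3R\log m$ and $\bar N_1=RN$. Together these give
$$\log(1/\epsilon^*)\le C+CR\mathcal X.$$
This is less than $\log(1/\epsilon)$ when $R<c\mathcal R$ and $\epsilon\le c$. ∎

### A.8 PROOF OF COROLLARY 2

Let $\Lambda\ge1$ be the largest value of $\mathcal E$ among the profiles of $j$ copies of $N_j$. Then $\log(e+N_1/\nu)\le\Lambda$. For the whole profile, choose
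$$J'=\max\{1,\#\{i:N_i>\Lambda\sqrt\kappa\}\},\qquad J=\min\{J',\lceil e^{2\Lambda}\rceil\}.$$

Fix $j\in(J,J']$. For $j$ copies of $N_j$, the optimal second cut must be $j$, and the optimal first cut is at most $e^\Lambda\le\sqrt j$. By (3),
$$\sqrt{N_j/\nu}\,\log^{3/2}j\le C\Lambda^2.$$
So the $j$-th term of the sum in (2) is at most $C\Lambda^2/(j\log j)$. Summing over $j$ gives $\mathcal E\le C\Lambda\sqrt{\log\log m}$, and Theorem 1 gives the inequality. Section 5 shows that it is attained. ∎
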